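# An Elementary Proof of Asymptotic Equivalence for AUC Maximizers under Smoothness and Tie Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A linear combination of biomarkers can be estimated by maximizing the empirical area under the ROC curve (AUC) or a smoothed version of it. Chen and Huang state that the two maximizers differ by $o_p(n^{-1/2})$ when the bandwidth is $o(n^{-1/2})$. Their argument rests on the theory of degenerate U-processes. We give a self-contained proof that replaces this theory with a union bound. Its key step shows that smoothness of the Hoeffding projections forces a polynomial bound on the probability that a pair of subjects changes order. We use the original assumptions together with two conditions on which the original argument also relies: smoothness holds jointly in the coefficient and a threshold, and ties do not create a competing maximizer. Counterexamples show that the theorem is false if either is omitted. The proof needs no moments of the biomarkers and allows any bandwidth of order $o(n^{-1/4})$.

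*Key words and phrases:* asymptotic equivalence, kernel smoothing, maximum rank correlation, ROC curve, U-process

## 1. Introduction

When several biomarkers are available for diagnosis, a natural way to combine them is to maximize the empirical AUC of a linear score (Pepe et al., 2006). This criterion is a step function, so it is usually smoothed for computation (Ma and Huang, 2007). Chen and Huang (preprint), henceforth CH, let the bandwidth shrink and fix the scale of the score with a penalty. Their Theorem 1 justifies the procedure by asserting that the smoothed and unsmoothed maximizers agree up to $o_p(n^{-1/2})$.

The main difficulty in proving such a result is the degenerate term of the Hoeffding (1948) decomposition, whose increments must be uniformly $o_p(n^{-1})$ near the optimum. CH appeal to the arguments of Han (1987) and Sherman (1993). Behind the latter lies a maximal inequality obtained from covering numbers and chaining (Nolan and Pollard, 1987; Sherman, 1994). Two-sample inequalities of this kind appear in Neumeyer (2004) and Clémençon et al. (2021), and Fan et al. (2020) treat increasing dimension. A union bound over the possible orderings of the sample is much easier, but by itself it gives only $O_p(n^{-1}\log n)$.

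We show that the union bound is nevertheless enough. The smoothness assumption implies that a case and a control can change order within distance $r$ of the optimum with probability only $O(r^{1/2})$. A crude preliminary rate allows $r=n^{-1/5}$, and the resulting power of $n$ absorbs the logarithm. Completing a square then gives the rate and the linear expansion of both estimators at once. Beyond calculus and the classical limit theorems, we use only symmetrization, Khintchine's inequality, and the number of ways a hyperplane can split a finite set.

A second difficulty concerns the hypotheses. The proof in CH uses smoothness in a threshold as well as in the coefficient, and it disregards ties. Their printed assumptions spell out neither point. We make both explicit and show that the theorem fails without either one. With them, we prove the equivalence for all bandwidths $o(n^{-1/4})$, which includes the original range $o(n^{-1/2})$.

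Section 2 states the results, Section 3 gives the counterexamples, and Section 4 discusses the sources of the argument. The Appendix contains the assumptions and the whole proof, which does not depend on Section 3.

## 2. The Estimators and Their Equivalence

We observe $n$ independent copies of $(Y,X)\in\{0,1\}\times\mathbb R^d$, with $d\ge2$ and $\rho=\mathrm E(Y)\in(0,1)$. Let $P$ and $Q$ be the laws of $X$ among cases ($Y=1$) and controls ($Y=0$). Let $\widehat P$ and $\widehat Q$ be the empirical laws of the $N_1$ cases $X_i^+$ and the $N_0$ controls $X_j^-$. We write $Pf=\int f\,dP$, and $D=X^+-X^-$ for independent $X^+\sim P$ and $X^-\sim Q$. For $\theta=(b,\delta)\in\mathbb R^{d+1}$, put
$$h_\theta(x,x')=I\{b^T(x-x')>\delta\}.$$
The AUC and its empirical version are $A(b)=(P\otimes Q)h_{b,0}$ and $\widehat A(b)=(\widehat P\otimes\widehat Q)h_{b,0}$. Let $\beta_0$ and $\widehat\beta$ maximize them over the unit sphere $\mathcal B$. Sample maximizers may be chosen in any measurable way.

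### 2.1 Smoothing as a Random Threshold

The kernel of CH is $K(\cdot/\sigma)$, where $K$ is the distribution function of a variable $Z$ with density $(1-|z|)_+$. The smoothed criterion with bandwidth $\nu\geq0$ and its population version are therefore
$$\widetilde A_\nu(b)=\mathrm E_Z(\widehat P\otimes\widehat Q)h_{b,\nu Z},\qquad A_\nu(b)=\mathrm E_Z(P\otimes Q)h_{b,\nu Z}. \tag{2.1}$$
In particular, $\widetilde A_0=\widehat A$. The estimator of CH is
$$\widetilde\beta_\sigma=\widetilde\xi_\sigma/|\widetilde\xi_\sigma|,\qquad \widetilde\xi_\sigma\in\arg\max_{b\in\mathbb R^d}\{\widetilde A_\sigma(b)-w(|b|-1)^2\}, \tag{2.2}$$
where $|\cdot|$ denotes the Euclidean norm of a vector or matrix.

Assumptions 1–3 of CH are restated in the Appendix. Two points need to be fixed.

*Smoothness.* Assumption 3 concerns the projections
$$p(x;\theta)=Qh_\theta(x,\cdot),\qquad q(x;\theta)=Ph_\theta(\cdot,x).$$
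We take it to hold jointly in $\theta=(b,\delta)$ near $\theta_0=(\beta_0,0)$. CH display only the argument $b$ in the assumption, but their expansion (A.7) uses the joint derivatives.

*Ties.* For consistency, we require that no other direction match $\beta_0$ even when its ties are counted as successes:
$$\Pr(b^TD\ge0)<A(\beta_0)\quad\text{for all } b\in\mathcal B\setminus\{\beta_0\}. \tag{2.3}$$
If ties have probability zero in every direction, as when $X$ has a density, then (2.3) is just Assumption 1. The uniform limit (A.5) asserted by CH requires this absence of ties, because $A_\nu(b)\to A(b)+\Pr(b^TD=0)/2$ as $\nu\downarrow0$. Thus (2.3) asks for no more than their argument uses.

### 2.2 Main Results

Let $\dot p,\dot q$ and $\ddot p,\ddot q$ be the gradients and Hessians of $p,q$ with respect to $b$ at $\theta_0$. Define
$$H=P\ddot p,\quad \Gamma=\beta_0\beta_0^T-H,\quad S_n=\widehat P\dot p+\widehat Q\dot q,\quad \Omega=\frac{P\dot p\dot p^T}{\rho}+\frac{Q\dot q\dot q^T}{1-\rho}.$$

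**Proposition 1.** *Let Assumptions 1–3 hold, the last jointly in $(b,\delta)$. Let $b_n$ maximize $\widetilde A_\nu$ over $\mathcal B$, where $\nu$ may depend on the data and $0\le\nu\le\nu_n$ for constants $\nu_n=o(n^{-1/4})$. Suppose either that (2.3) holds or that $b_n\to\beta_0$ in probability. Then*
$$b_n=\beta_0+\Gamma^{-1}S_n+o_p(n^{-1/2}),\qquad \sqrt n(b_n-\beta_0)\xrightarrow{d}N(0,\Gamma^{-1}\Omega\Gamma^{-1}).$$

The case $\nu=0$ gives the limit law in Proposition 1 of CH, after one correction. Their $H_0$ equals $4H$ as printed, so its leading factor $2$ should be $1/2$.

**Theorem 1.** *Let $w>1$, and let (2.3) and Assumptions 1–3 hold, the last jointly in $(b,\delta)$. If $0<\sigma=o(n^{-1/4})$, and in particular if $\sigma=o(n^{-1/2})$, then*
$$\widetilde\beta_\sigma=\widehat\beta+o_p(n^{-1/2}).$$
*Condition (2.3) may be replaced by consistency of the two estimators.*

## 3. Counterexamples

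In both examples $w>1$ and $X=(U,V)$, where $U$ is binary with $\Pr(U=Y\mid Y)=0.8$. The first component $D_1$ of $D$ then equals $1,-1,0$ with probabilities $0.64,0.04,0.32$. Let $\zeta\sim N(0,1/2)$ be independent of $(U,Y)$.

We use two facts from the Appendix that hold for every distribution. First, $\sup_{b,\nu}|\widetilde A_\nu(b)-A_\nu(b)|=O_p(n^{-1/2}\log n)$ by Lemma 2(a). Second, $\widetilde\beta_\sigma$ maximizes $\widetilde A_{\sigma/s}$ over $\mathcal B$, where $s=|\widetilde\xi_\sigma|$ satisfies $|s-1|\le w^{-1/2}$ (Section A.3).

### 3.1 Omitting the Tie Condition

Take $V=L^U\{\zeta+(2U-1)(Y-1/2)\}$ for a large constant $L$. Given $D_1=\pm1$, we have $D_2\sim N(\mu,\kappa^2)$ with $\mu=(L-1)/2$ and $\kappa^2=(L^2+1)/2$. Given $D_1=0$, the law of $D_2$ is an equal mixture of $N(L,L^2)$ and $N(-1,1)$. Hence
$$A(t,\pm1)=0.16+0.64\,\Phi\{(\pm\mu+t)/\kappa\}+0.04\,\Phi\{(\pm\mu-t)/\kappa\}.$$
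The derivative in $t$ has the sign of $16\exp(\mp2\mu t/\kappa^2)-1$. So $A(t,1)$ has a unique, nondegenerate maximum, with value in $(0.8,0.84)$. Its limits as $t\to\pm\infty$ are at most $0.8$, as are all values $A(t,-1)$ and $A(\pm1,0)$. It follows that $\widehat\beta$ is consistent for $\beta_0$, whose second coordinate is positive. The projections have bounded $\theta$-derivatives up to order three near $\theta_0$, so Assumptions 1–3 hold, the last jointly.

Now let $\sigma\to0$ at any rate. At $b=(1,\sigma L^{-1/2})$ the penalty vanishes in the limit, and
$$A_\sigma(b)\to0.64+0.32\,\mathrm E\{K(L^{-1/2}D_2)\mid D_1=0\}.$$
As $L\to\infty$, the right side tends to $0.64+0.16\{\Phi(1)+1/2\}>0.85$. Fix $L$ for which it exceeds $0.85$. For each $\epsilon>0$, we have $A_\nu(b)\to A(b)<0.84$ as $\nu\to0$, uniformly over unit vectors with $|b_2|\ge\epsilon$. The second coordinate of $\widetilde\beta_\sigma$ therefore tends to zero in probability, and equivalence fails.

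### 3.2 Assuming Smoothness in the Coefficient Alone

Start from $V=\zeta+3Y$. The same derivative calculation shows that $A(t,1)$ has a unique nondegenerate maximum, attained at some $t>0$, with value at least $\Phi(3)>0.99$. Its limits at infinity, the values $A(t,-1)$, and $\Pr(\pm D_1\ge0)$ are all at most $0.96$.

Put $n_k=2^{2^k}$ and $m_k=\eta2^{-k}$ for $k\ge1$. When $U=1$, replace $V$ with probability $m_k$ by the $k$th "spike"
$$n_k+(Y+W)/(4n_k),$$
where $W$ is independent and has a smooth density supported in $(0,1)$.

Pairs with $D_1=0$ contribute a constant to $A(t,\pm1)$, and every other pair has a normally distributed member. So $A(t,\pm1)$ and its first two derivatives change uniformly by $O(\eta)$. Fix a small $\eta>0$. Then Assumptions 1 and 2 and condition (2.3) hold, both coordinates of $\beta_0$ are positive, and $A(b)\le A(\beta_0)-c|b-\beta_0|^2$ on $\mathcal B$. In particular, $\widehat\beta-\beta_0=o_p(n^{-1/5})$.

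At $\delta=0$, each projection depends on $b$ near $\beta_0$ only through a distribution function of $V$ in the opposite stratum of $U$, evaluated at $x_2\pm b_1/b_2$. For $x_1=1$, this is a normal distribution function. For $x_1=0$, its first three derivatives are bounded by $C(1+|x_2|)^3$, and $V$ is normal given $U=0$ and $Y$. Thus Assumption 3 holds in $b$ alone.

Take $\sigma=1/n$, $n=n_k$, $\nu=\sigma/s$, and $b$ near $\beta_0$. The contributions to $A_\nu(b)-A(b)$ are as follows.

* Pairs with a member from a normal component or a spike $j<k$ contribute $O(n^{-1/2})$, since that member has density $O(n_{k-1})=O(n^{1/2})$.
* Pairs from distinct spikes $j,j'\ge k$ contribute zero for large $k$.
* Pairs from the same spike $j>k$ have $0<D_2<n^{-2}$, and contribute a constant plus $O(n^{-1})$.
* Pairs from spike $k$ have probability $0.16m_k^2$. For them, $nD_2$ is distributed as $W^*=(1+W-W')/4\in(0,1/2)$, with $W'$ an independent copy of $W$.

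Therefore, for a constant $c_k$,
$$A_\nu(b)=A(b)+c_k+0.16m_k^2\,\psi(sb_2)+O(n^{-1/2}),\qquad \psi(z)=\mathrm EK(zW^*),$$
and $\psi'\ge\mathrm E\{W^*(1-2W^*)\}>0$ on $[0,2]$.

Rotate $\beta_0$ toward $(0,1)$ by the angle $m_k^3$ to obtain $b'$. For every unit $b$ within $n^{-1/5}$ of $\beta_0$,
$$A_\nu(b')-A_\nu(b)\ge cm_k^5-Cm_k^6-Cn^{-1/5}.$$
Since $m_k=\eta/\log_2n$, this gap dominates the sampling error. Hence $\Pr(|\widetilde\beta_\sigma-\beta_0|>n^{-1/5})\to1$ along $n=n_k$, and equivalence fails again.

## 4. Discussion

The closest earlier arguments are those of CH and Sherman (1993). The representation (2.1) and the removal of the penalty are taken from CH, who relate the latter to Huang and Sanda (2022). Completing the square is the standard final step, as in Sherman (1993). The moment bound for random sign forms goes back to Bonami (1970), and Sherman (1994) combines it with symmetrization and chaining. The bandwidth condition $n\sigma^4\to0$ is familiar from smoothed rank regression (Heller, 2007).

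Our contribution is to derive Lemma 1 from the existing assumptions and use it to dispense with chaining. Its weighting identity is the one that shows, in tomography, that an additive set is determined by its projections (Fishburn et al., 1990); see van Dalen (2009) for discrete stability bounds. The subsequent split according to the size of the weight is the usual margin argument, used for ranking by Clémençon et al. (2008).

Chaining gives an expansion on every shrinking neighborhood of $\beta_0$. Ours is confined to a polynomially small neighborhood, which is all that Theorem 1 needs. We do not study the variance estimator of CH.

## Appendix

## A. Technical Proof

**Assumption 1.** *The function $A$ has exactly one maximizer $\beta_0$ on $\mathcal B$.*

**Assumption 2.** *No proper linear subspace contains the support of $X$. Some component of $X$ with a nonzero coefficient in $\beta_0$ has an everywhere positive density given the other components.*

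**Assumption 3.** *Put $\tau(1,x;\theta)=(1-\rho)p(x;\theta)$ and $\tau(0,x;\theta)=\rho\, q(x;\theta)$. There is a neighborhood $\mathcal N$ of $\theta_0$ such that, for all possible values $(y,x)$:*

1. *$\tau(y,x;\cdot)$ is twice differentiable on $\mathcal N$;*
2. *$|\nabla^2\tau(y,x;\theta)-\nabla^2\tau(y,x;\theta_0)|\le M(y,x)|\theta-\theta_0|$ on $\mathcal N$, with $\mathrm EM(Y,X)<\infty$;*
3. *$\mathrm E|\nabla\tau(Y,X;\theta_0)|^2<\infty$;*
4. *$\mathrm E|\nabla^2\tau(Y,X;\theta_0)|<\infty$;*
5. *$H_0-2w\beta_0\beta_0^T$ is negative definite, where $H_0=2\{\rho(1-\rho)\}^{-1}\mathrm E\nabla_b^2\tau(Y,X;\theta_0)$.*

The function $\tau$ of CH has the opposite sign of $\delta$ when $y=0$, which does not affect these conditions. From Assumption 2 we use only that $\beta_0^TX$ has no atoms.

We use three classical facts. The $\varepsilon_i$ are independent uniform signs, independent of everything else.

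* **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For iid $\xi_i$ and a countable, uniformly bounded class of functions $g$, $\mathrm E\sup_g|\sum_i\{g(\xi_i)-\mathrm Eg(\xi_i)\}|\le2\mathrm E\sup_g|\sum_i\varepsilon_ig(\xi_i)|$.
* **Khintchine's inequality** (see Haagerup, 1981). For real $a_i$ and $\ell\ge2$, the $L^\ell$ norm satisfies $\|\sum_ia_i\varepsilon_i\|_\ell^2\le\ell\sum_ia_i^2$.
* **Counting** (Sauer, 1972). For $z_1,\dots,z_J\in\mathbb R^{d+1}$, the vector $(I\{\theta^Tz_j>0\})_{j\le J}$ takes at most $(J+1)^{d+1}$ values as $\theta$ varies.

Stochastic bounds are computed given a sequence of labels with $N_1/n\to\rho$, so that cases and controls are independent iid samples. Almost every sequence qualifies, and the bounds then hold unconditionally by dominated convergence. Suprema over open sets of $\theta$ may be restricted to rational points: approximate $\delta$ from above, and $b$ at a faster rate. The letters $c,C$ denote positive constants.

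### A.1 Two Lemmas

Let $\Theta_r$ be the open cube with center $\theta_0$ and half-width $r$. Put $f_\theta=h_\theta-h_{\theta_0}$, and let $e_r$ be the pointwise maximum of $|f_\theta|$ over the $2^{d+1}$ vertices of the cube.

**Lemma 1.** *Under Assumptions 2 and 3, for all small $r$, we have $|f_\theta|\le e_r$ for $\theta\in\Theta_r$ and $(P\otimes Q)e_r\le Cr^{1/2}$.*

*Proof.* The map $\theta\mapsto b^T(x-x')-\delta$ is linear, so its extremes on the closed cube occur at vertices. If $h_\theta(x,x')\neq h_{\theta_0}(x,x')$ somewhere in the cube, the same is therefore true at a vertex. This proves the first claim.

Fix a vertex $\theta$. Let $F$ be the continuous distribution function of $\beta_0^TX^+$, and put
$$\Delta=F(\beta_0^TX^+)-F(\beta_0^TX^-),\qquad f=f_\theta(X^+,X^-).$$
If $h_{\theta_0}(X^+,X^-)=1$, then $\Delta\ge0$ and $f\le0$. Otherwise $\Delta\le0$ and $f\ge0$. So $|f\Delta|=-f\Delta$. Each of the two terms of $\Delta$ involves only one subject and lies in $[0,1]$. Integrating out the other subject gives
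$$\mathrm E|f\Delta|=-\mathrm E(f\Delta)\le P|p(\cdot;\theta)-p(\cdot;\theta_0)|+Q|q(\cdot;\theta)-q(\cdot;\theta_0)|\le Cr.$$
The last step holds because Assumption 3 bounds the gradients near $\theta_0$ by an integrable function.

The variable $F(\beta_0^TX^+)$ is uniform and independent of $X^-$, so $\Pr(|\Delta|\le r^{1/2})\le2r^{1/2}$. Hence
$$\mathrm E|f|\le\Pr(|\Delta|\le r^{1/2})+r^{-1/2}\mathrm E|f\Delta|\le Cr^{1/2}.$$
Summing over the vertices completes the proof. □

**Lemma 2.** *(a) For any $P$ and $Q$,*
$$\sup_\theta|(\widehat P\otimes\widehat Q-P\otimes Q)h_\theta|=O_p(n^{-1/2}\log n).$$
*(b) Under Assumptions 2 and 3, with $r=n^{-1/5}$,*
$$\sup_{\theta\in\Theta_r}|\{(\widehat P-P)\otimes(\widehat Q-Q)\}f_\theta|=o_p(n^{-1}).$$

*Proof.* Let $a$ be a matrix and $\varepsilon_j'$ a second sequence of signs. Apply Khintchine's inequality in $\varepsilon$, the triangle inequality in $L^{\ell/2}$, and Khintchine's inequality in $\varepsilon'$:
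$$\Big\|\sum_{i,j}\varepsilon_i\varepsilon'_ja_{ij}\Big\|_\ell^2\le\ell\sum_i\Big\|\sum_j\varepsilon_j'a_{ij}\Big\|_\ell^2\le\ell^2|a|^2.$$
For a set $\mathcal A$ of at most $n^{2(d+1)}$ matrices, bound the maximum of the $\ell$th powers by their sum and take $\ell=\log n$. This gives
$$\mathrm E\max_{a\in\mathcal A}\Big|\sum_{i,j}\varepsilon_i\varepsilon'_ja_{ij}\Big|\le e^{2(d+1)}(\log n)\max_{a\in\mathcal A}|a|. \tag{A.1}$$

(a) Let $G$ range over the sets $\{x:b^Tx>\delta\}$. Symmetrization, counting, and (A.1) for one-column matrices give
$$\mathrm E\sup_G|\widehat P(G)-P(G)|\le CN_1^{-1/2}\log n,$$
and likewise for $Q$. With either argument fixed, $h_\theta$ is the indicator of such a set. The claim follows from
$$\widehat P\otimes\widehat Q-P\otimes Q=(\widehat P-P)\otimes\widehat Q+P\otimes(\widehat Q-Q).$$

(b) Symmetrize the cases given the controls, and then the controls given the cases and their signs. The expected supremum is at most
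$$\frac4{N_1N_0}\,\mathrm E\sup_{\theta\in\Theta_r}\Big|\sum_{i,j}\varepsilon_i\varepsilon_j'f_\theta(X_i^+,X_j^-)\Big|.$$
Given the data, the matrix $(f_\theta(X_i^+,X_j^-))_{i,j}$ takes at most $(N_1N_0+1)^{d+1}\le n^{2(d+1)}$ values. Each has squared norm at most $\sum_{i,j}e_r(X_i^+,X_j^-)$. By (A.1), Jensen's inequality and Lemma 1, the last display is at most
$$C(\log n)\left\{\frac{(P\otimes Q)e_r}{N_1N_0}\right\}^{1/2}=O(n^{-21/20}\log n)=o(n^{-1}).\qquad\square$$

### A.2 Proof of Proposition 1

*Proof.* Write $u=b-\beta_0$ and $u_n=b_n-\beta_0$.

*Step 1: Taylor expansion.* By Assumption 3, the gradient $\nabla p(x;\theta)$ differs from its linearization at $\theta_0$ by at most $CM(1,x)|\theta-\theta_0|^2$. Integrate it along the segment from $(\beta_0,\nu Z)$ to $(b,\nu Z)$, and average over $Z$. The mixed term in $u$ and $\nu Z$ vanishes because $\mathrm EZ=0$. For all small $u\in\mathbb R^d$ and $\nu\geq0$, we obtain
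$$\Big|\mathrm E_Z\{p(x;b,\nu Z)-p(x;\beta_0,\nu Z)\}-u^T\dot p(x)-\tfrac12u^T\ddot p(x)u\Big|\le CM(1,x)(|u|^3+|u|\nu^2). \tag{A.2}$$
The same holds for $q$ with $M(0,x)$.

Integrating against $P$ and $Q$, respectively, gives two expansions of $A_\nu(b)-A_\nu(\beta_0)$. At $\nu=0$ this difference is nonpositive for all small $u$, by Assumption 1 and scale invariance. Hence $P\dot p=Q\dot q=0$, the matrix $H=P\ddot p=Q\ddot q$ is negative semidefinite, and
$$A_\nu(b)-A_\nu(\beta_0)=\tfrac12u^THu+O(|u|^3+|u|\nu^2). \tag{A.3}$$
The central limit theorem now gives $\sqrt nS_n\xrightarrow{d}N(0,\Omega)$.

At $\delta=0$ the projections are constant along the ray through $\beta_0$. Thus $\beta_0^TS_n=0$ and $\beta_0^TH\beta_0=0$, and semidefiniteness gives $H\beta_0=0$. Since $H_0=4H$, Assumption 3(5) makes $H$ negative definite on $\beta_0^\perp$. So $\Gamma$ is positive definite and $\Gamma\beta_0=\beta_0$. For $b\in\mathcal B$ we have $\beta_0^Tu=-|u|^2/2$, whence
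$$u^THu=-u^T\Gamma u+|u|^4/4. \tag{A.4}$$

*Step 2: A crude rate.* By (A.3) and (A.4), there is $\epsilon>0$ such that, for small $\nu$ and all $b\in\mathcal B$ with $|u|\le\epsilon$,
$$A_\nu(b)-A_\nu(\beta_0)\le-c|u|^2+C\nu^2. \tag{A.5}$$

Under (2.3), this extends to all of $\mathcal B$ with a smaller $c$. Indeed, $\Pr(b^TD\ge\delta)$ is upper semicontinuous in $(b,\delta)$. By compactness, it stays a fixed amount below $A(\beta_0)$ when $b\in\mathcal B$, $|u|\ge\epsilon$ and $|\delta|$ is small. The same is then true of $A_\nu(b)$, while $A_\nu(\beta_0)\to A(\beta_0)$ as $\nu\to0$.

Under either alternative in the proposition, (A.5) therefore applies to $b_n$ with probability tending to one. Since $\widetilde A_\nu(b_n)\ge\widetilde A_\nu(\beta_0)$, Lemma 2(a) yields
$$c|u_n|^2\le C\nu_n^2+O_p(n^{-1/2}\log n).$$
Thus $u_n=o_p(n^{-1/5})$.

*Step 3: Expansion of the criterion.* Apply the identity
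$$\widehat P\otimes\widehat Q=\widehat P\otimes Q+P\otimes\widehat Q-P\otimes Q+(\widehat P-P)\otimes(\widehat Q-Q)$$
to $h_{b,\nu Z}-h_{\beta_0,\nu Z}=f_{b,\nu Z}-f_{\beta_0,\nu Z}$, and average over $Z$. Use (A.2) and (A.3) for the first three terms, and Lemma 2(b) for the last. Uniformly over $b\in\mathcal B$ with $|u|<n^{-1/5}$ and over $0\le\nu\le\nu_n$,
$$\begin{aligned}\widetilde A_\nu(b)-\widetilde A_\nu(\beta_0)&=u^TS_n+\tfrac12u^T(\widehat P\ddot p+\widehat Q\ddot q-H)u+O_p(|u|^3+|u|\nu_n^2)+o_p(n^{-1})\\&=u^TS_n-\tfrac12u^T\Gamma u+o_p(|u|^2+n^{-1}).\end{aligned} \tag{A.6}$$
The second line uses the law of large numbers, (A.4), and $|u|\nu_n^2\le\sqrt n\,\nu_n^2(|u|^2+n^{-1})$.

*Step 4: Completing the square.* Put $v=\Gamma^{-1}S_n$. Then $v=O_p(n^{-1/2})$ and $\beta_0^Tv=0$, so the unit vector $b^*=(\beta_0+v)/|\beta_0+v|$ equals $\beta_0+v+O_p(n^{-1})$. The leading part of (A.6) is
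$$\tfrac12v^T\Gamma v-\tfrac12(u-v)^T\Gamma(u-v).$$
With probability tending to one, (A.6) applies to both $b_n$ and $b^*$. The inequality $\widetilde A_\nu(b_n)\ge\widetilde A_\nu(b^*)$ then gives
$$c|u_n-v|^2\le o_p(|u_n|^2+n^{-1})=o_p(|u_n-v|^2+n^{-1}).$$
Hence $u_n=v+o_p(n^{-1/2})$, and the limit law follows from that of $S_n$. □

### A.3 Proof of Theorem 1

*Proof.* Let $s=|\widetilde\xi_\sigma|$. Since $0\le\widetilde A_\sigma\le1$, comparison with any unit vector in (2.2) gives $w(s-1)^2\le1$. So $s\ge1-w^{-1/2}>0$.

The penalty is constant on the sphere of radius $s$, and $\widetilde A_\sigma(sb)=\widetilde A_{\sigma/s}(b)$. Therefore $\widetilde\beta_\sigma$ maximizes $\widetilde A_{\sigma/s}$ over $\mathcal B$.

Apply Proposition 1 with $\nu_n=\sigma/(1-w^{-1/2})$, once for $\nu=\sigma/s$ and once for $\nu=0$. Both $\widetilde\beta_\sigma$ and $\widehat\beta$ equal $\beta_0+\Gamma^{-1}S_n+o_p(n^{-1/2})$. □
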